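# Learning a Hidden Matching Nonadaptively: Between One Third and One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

An unknown matching on $n$ vertices is to be identified by queries that ask whether a set of vertices contains an edge. Alon, Beigel, Kasif, Rudich and Sudakov showed that the minimum number of deterministic nonadaptive queries lies between $\frac{49}{153}\binom n2$ and $(\frac12+o(1))\binom n2$. We improve both bounds. At least $(\frac13+\epsilon)\binom n2$ queries are needed, for an absolute constant $\epsilon>0$, and $(\frac{1104}{2209}+o(1))\binom n2$ queries suffice. In particular, the constant $\frac12$ is not optimal. Our construction uses queries of size at most four, and for such queries we prove the lower bound $\frac49\binom n2$.

## 1 Introduction

The last stage of a shotgun sequencing project must determine which ends of the assembled fragments face each other across a gap. In multiplex PCR, several primers are placed in one tube, and a reaction is observed if two of them flank the same gap. Each primer reacts with at most one other, so the task is to learn a matching. The tubes are best prepared all at once, before any outcome is known.

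Formally, let $M$ be an unknown matching, not necessarily perfect, on a set $V$ of $n$ vertices. A *query* is a set $F\subseteq V$, and its answer is "yes" if $F$ contains an edge of $M$. A family $\mathcal F$ of queries *solves the matching problem* if distinct matchings give distinct lists of answers. Let $f(n)$ be the least size of such a family. Alon, Beigel, Kasif, Rudich and Sudakov [3] proved that
$$\frac{49}{153}\binom n2\le f(n)\le\Big(\frac12+o(1)\Big)\binom n2,$$
and asked for the correct constant. Our first result raises their lower bound.

**Theorem 1.1** *There is an absolute constant $\epsilon>0$ such that, for all $n\ge2$, a family $\mathcal F$ that solves the matching problem on $n$ vertices has*
$$|\mathcal F|\ge\Big(\frac13+\epsilon\Big)\binom n2 .$$
*If all members of $\mathcal F$ have size at most four, then $|\mathcal F|\ge\frac49\binom n2$.*

The proof occupies Sections 3–5. The bound in [3] comes from a lemma saying that a set family of weight at most $49/153$ is "sparse". We show that weight less than $1/3$ is enough, which is best possible. We then describe the families that come close to this threshold, and show that they cannot occur at almost all pairs of vertices at once.

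Our second result, proved in Section 6, shows that the upper bound of [3] is not tight either.

**Theorem 1.2** *The matching problem on $n$ vertices can be solved with*
$$\Big(\frac{1104}{2209}+o(1)\Big)\binom n2=\Big(\frac12-\frac1{4418}+o(1)\Big)\binom n2$$
*queries, each of size at most four.*

The limit $c=\lim f(n)/\binom n2$ exists, by [3, Corollary 6.2] applied to complete graphs. The two theorems give $\frac13<c<\frac12$. They exclude both the value at which the weight argument stops and the value attained by the known construction. The numerical gains are small, we do not compute $\epsilon$, and the exact value of $c$ remains open.

## 2 Related Work

Graph learning with these queries was studied by Grebinski and Kucherov [8] for Hamilton cycles and by Beigel et al. [6] for matchings. Later work treats stars and cliques [2] and general graphs [1, 5]. Mande, Sanyal and Zamaraev [10] consider matchings when each query is a single pair. We know of no earlier improvement of either constant in [3].

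Several ingredients below come from [3]: sparse families and their weight, averaging over the pairs of a smallest set, the passage from sparse families to queries, and the use of a cone over a triangulation together with Wilson's theorem. Giving each set its own pair by Hall's theorem is the pairing argument of Hales and Jewett [9]. The zigzags of Section 6, also called Petrie paths, are classical; see Deza and Dutour [7].

## 3 Sparse families

In this section and the next, a family may have repeated members. A family is *sparse* if there is a matching such that every member contains one of its edges. Put $\phi(s)=1/\binom{s+2}2$. The *weight* of $\mathcal F$ is $w(\mathcal F)=\sum_{F\in\mathcal F}\phi(|F|)$.

For a pair $e$, let $\mathcal F_e=\{F\setminus e: F\in\mathcal F,\ e\not\subseteq F\}$. If $\mathcal F$ is not sparse, then neither is $\mathcal F_e$. We say that $e$ *splits* $F$ if $|F\cap e|=1$. For a set $F$ of size $s$, define
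$$\delta_F(e)=\begin{cases}2\phi(s)/s&\text{if $e$ splits $F$,}\\-\phi(s)&\text{if $e\subseteq F$,}\\0&\text{otherwise.}\end{cases}$$
Since $\phi(s-1)=(1+2/s)\phi(s)$, for $e\subseteq A\in\mathcal F$ we have
$$w(\mathcal F_e)=w(\mathcal F)-\phi(|A|)+\sum_{F\ne A}\delta_F(e).\tag{1}$$
If $B$ is any set and $k=|B\cap F|$, then
$$\sum_{e\subseteq B}\delta_F(e)=\phi(s)\left(\frac{2k(|B|-k)}s-\binom k2\right).\tag{2}$$
When $|B|=m\le s$, the bracket in (2) vanishes at $k=0$ and decreases for $k\ge2$. It is therefore at most
$$\mu(m,s)=\max\Big\{\frac{2(m-1)}s,\ \frac{4(m-2)}s-1\Big\}.$$

We strengthen the induction of [3] by a bonus that depends on the size of the smallest set. Let $\beta(0)=\beta(1)=\beta(2)=0$, and let
$$\beta(3)=\tfrac1{60},\quad\beta(4)=\tfrac1{75},\quad\beta(5)=\beta(6)=\tfrac1{80},\quad\beta(7)=\tfrac1{84},$$
$$\beta(s)=\frac4{3(s+2)(s+4)}\quad\text{for }s\ge8.$$
Then $\beta$ is positive and nonincreasing on $s\ge3$.

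**Lemma 3.1** *Suppose that $\mathcal F$ is not sparse and that its smallest member has size $m$. Then $w(\mathcal F)\ge\frac13+\beta(m)$. If $m=2$ and only one member has size two, then $w(\mathcal F)\ge\frac{11}{30}$.*

In particular, every family of weight less than $1/3$ is sparse. The families $\{\{x\}\}$ and $\{\{x,y\},\{x,z\}\}$ show that this is sharp. The proof uses the following inequality, which we verify at the end of the section.

**Lemma 3.2** *Let $m\ge4$, and put $\alpha=\phi(m)-\beta(m)$, $W=\frac13-\alpha$ and $g(s)=\alpha+\beta(s-1)$. Then $\alpha>0$, and $W\mu(m,s)\le\binom m2g(s)$ for all $s\ge m$.*

**Proof of Lemma 3.1:** We use induction on the number of members. Let $A$ be a member of size $m$, and write $w=w(\mathcal F)$. The induction hypothesis applies to $\mathcal F_e$ for every pair $e\subseteq A$. If $m\le1$, then $w\ge\phi(m)\ge1/3$.

*Case $m=2$.* Take $e=A$. The weight of each other member at most doubles, so $w\ge\frac16+\frac12\cdot\frac13=\frac13$. If all other members have size at least three, their weights grow by a factor of at most $5/3$. Then $w\ge\frac16+\frac35\cdot\frac13=\frac{11}{30}$.

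*Case $m=3$.* Suppose that $w<\frac13+\frac1{60}=0.35$. A triple has weight $0.1$, so there are at most three triples.

If $A$ is the only triple, note that each other member is split by at most two of the three pairs in $A$. The average of $w(\mathcal F_e)$ is thus at most $\frac43(w-0.1)<\frac13$, a contradiction.

Otherwise let $B$ be a second triple, and choose a pair $e\subseteq A$ that does not split $B$. If there are just two triples, then $w(\mathcal F_e)<0.1+\frac32\cdot0.15<\frac13$, again a contradiction. Suppose there is a third triple $C$. The remaining members weigh less than $0.05$ in total, so they have size at least five, and they contribute less than $0.07$ to $w(\mathcal F_e)$. If $e$ does not split $C$, then $w(\mathcal F_e)<0.27$. If it does, then $\mathcal F_e$ has a unique smallest member, of size two, and $w(\mathcal F_e)<\frac16+0.17<\frac{11}{30}$. Both possibilities contradict the induction hypothesis.

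*Case $m\ge4$.* Use the notation of Lemma 3.2, and suppose that $w<\frac13+\beta(m)$, that is, $w-\phi(m)<W$. Every pair $e\subseteq A$ splits some member, since otherwise (1) gives $w(\mathcal F_e)<\frac13$. Let $\sigma(e)$ be the least size of a member split by $e$. The smallest member of $\mathcal F_e$ has size between $3$ and $\sigma(e)-1$, so $w(\mathcal F_e)\ge\frac13+\beta(\sigma(e)-1)$. By (1),
$$\sum_{F\ne A}\delta_F(e)>g(\sigma(e)).\tag{3}$$

**Claim:** If $F\neq A$ is a member of size $s$, then
$$\sum_{e\subseteq A}\frac{\delta_F(e)}{g(\sigma(e))}\le\frac{\phi(s)\,\mu(m,s)}{g(s)}.$$

The function $1/g$ is positive and nondecreasing. If $\sigma(e)>s$, then $e$ does not split $F$, and so $\delta_F(e)\le0$. Replacing $\sigma(e)$ by $\min(\sigma(e),s)$ can therefore only increase the left side. We can write
$$\frac1{g(\min(\sigma(e),s))}=\sum_{t=m}^s\lambda_t\,\mathbf 1[\sigma(e)\ge t],\qquad\text{where }\lambda_t\ge0\text{ and }\sum_{t=m}^s\lambda_t=\frac1{g(s)}.$$
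It now suffices to show, for each $t$, that the sum of $\delta_F(e)$ over the pairs with $\sigma(e)\ge t$ is at most $\phi(s)\mu(m,s)$.

Partition $A$ by putting two vertices in the same class if they belong to the same members of size less than $t$. The pairs with $\sigma(e)\ge t$ are exactly those inside a class. For a class $B$ with $|B\cap F|=k$, we have
$$\frac{2k(|B|-k)}s-\binom k2\le\frac{|B|}m\left(\frac{2k(m-k)}s-\binom k2\right)\le\frac{|B|}m\,\mu(m,s).$$
Summing (2) over the classes proves the claim.

Divide (3) by $g(\sigma(e))$ and sum over $e\subseteq A$. The claim and Lemma 3.2 give
$$\binom m2<\sum_{F\ne A}\frac{\phi(|F|)\,\mu(m,|F|)}{g(|F|)}\le\binom m2\frac{w-\phi(m)}W<\binom m2,$$
which is impossible. □

**Proof of Lemma 3.2:** The definition of $\beta$ shows that, for $s\ge4$,
$$\beta(s)\le\frac4{3(s+2)(s+4)}\qquad\text{and}\qquad s\,\beta(s-1)\le(s+2)\beta(s).\tag{4}$$
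The first inequality gives $\alpha>0$. For $s=m\le8$ the lemma is checked directly:

| $m$ | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|
| $W\mu(m,m)$ | $21/50$ | $0.477\ldots$ | $0.516\ldots$ | $0.589\ldots$ | $29/45$ |
| $\binom m2g(m)$ | $21/50$ | $0.484\ldots$ | $0.535\ldots$ | $0.595\ldots$ | $29/45$ |

We now treat the two terms in the definition of $\mu$ separately.

For the first term we need $m\,s\,g(s)\ge4W$. If $m\le8$, then (4) gives
$$(s+1)g(s+1)-s\,g(s)\ge\alpha-\beta(s)\ge\phi(m)-2\beta(m)\ge0,$$
so the case $s=m$ suffices. If $m\ge9$, then
$$m^2\alpha=\frac{m^2(2m+20)}{3(m+1)(m+2)(m+4)}\ge\frac23,\qquad s^2\beta(s-1)=\frac{4s^2}{3(s+1)(s+3)}\ge\frac23.$$
Hence $m\,s\,g(s)\ge2ms\sqrt{\alpha\,\beta(s-1)}\ge\frac43\ge4W$.

For the second term we need
$$W\Big(\frac{4(m-2)}s-1\Big)\le\binom m2g(s).\tag{5}$$
Note that $W=\frac{(m-1)(m+4)}{3(m+1)(m+2)}+\beta(m)$. When $s=m\ge9$, inequality (5) rearranges to
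$$m^2(2m+5)\ge2(m-8)(m+3)(m+4)+\frac{2(3m-8)}{m-1}(m+1)(m+3).$$
This holds because the right side is at most $2m^3+4m^2-64m-174$.

When $s$ increases by one, the left side of (5) drops by $\frac{4W(m-2)}{s(s+1)}$. By (4), the right side drops by at most $\binom m2\frac8{3s(s+2)(s+4)}$. The first drop is at least the second provided that
$$3W(m-2)\ge m(m-1)\frac{s+1}{(s+2)(s+4)}.$$
The last fraction decreases with $s$. At $s=m$ the inequality follows from $(m+4)^2(m-2)\ge m(m+1)^2$. Thus (5) holds for all $s\ge m$. □

## 4 Families with no small sets

The bonus $\beta(m)$ tends to zero as $m$ grows. The next lemma replaces it by a constant.

**Lemma 4.1** *There is a constant $\epsilon$ with $0<\epsilon\le\frac1{60}$ such that every family of weight less than $\frac13+\epsilon$, all of whose members have size at least three, is sparse.*

**Proof:** Suppose not. Then there is a sequence of families $\mathcal F$ that are not sparse, have no member of size less than three, and have weights tending to $1/3$. Asymptotic notation refers to this sequence, and we may assume that all the weights are below $0.35$.

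As long as some pair $e$ inside a member satisfies $w(\mathcal F_e)\le w(\mathcal F)$, replace $\mathcal F$ by $\mathcal F_e$. The minimum size drops by at most one in each step, and by Lemma 3.1 it never equals three. So it stays at least four. The process ends because the number of members decreases. For the final family, Lemma 3.1 shows that $w(\mathcal F)=\frac13+o(1)$ and that the minimum size $m$ tends to infinity.

By (1) and (2), every member $A$ of the final family satisfies
$$\sum_{F\ne A}\phi(|F|)\left(\frac{2k_F(|A|-k_F)}{|F|}-\binom{k_F}2\right)>\binom{|A|}2\phi(|A|)=1-o(1),\tag{6}$$
where $k_F=|A\cap F|$.

*Sizes and intersections.* Apply (6) to a set $A$ of size $m$. Since $\mu(m,s)\le3m/s$, we get $\sum_F\phi(|F|)(1-m/|F|)=o(1)$. Hence there is $\eta=o(1)$ such that the members larger than $(1+\eta)m$ have total weight $o(1)$. Let $\mathcal C$ consist of the other members. Then
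$$N:=|\mathcal C|=\big(\tfrac16+o(1)\big)m^2.$$
Now apply (6) to any $A\in\mathcal C$, and write $x_+=\max(x,0)$. For integers $k\ge0$ we have $2k-\binom k2\le3-(k-3)_+$ and $k\le3+(k-3)_+$. The bracket in (6) is therefore at most $3+6\eta-(1-2\eta)(k_F-3)_+$. It follows that, uniformly in $A\in\mathcal C$,
$$\sum_{F\in\mathcal C,\ F\ne A}(|A\cap F|-3)_+=o(m^2).\tag{7}$$

*Reserving vertices.* Put each vertex in a set $R$ independently with probability $1/10$. By the Chernoff bounds [4, Appendix A], once $m$ is large, the inequalities
$$|F|/20\le|F\cap R|\le|F|/8\tag{8}$$
fail for a given member $F$ with probability at most $\phi(|F|)$. As $w(\mathcal F)<1$, we can fix $R$ so that (8) holds for all members.

*Covering most of $\mathcal C$.* A pair *covers* the sets that contain it. Greedily choose disjoint pairs outside $R$, each covering at least two previously uncovered members of $\mathcal C$, until no further choice is possible. Let $U$ be the union of these pairs, and let $\mathcal C'$ be the uncovered part of $\mathcal C$. Then $|U|\le N-|\mathcal C'|$, and two members of $\mathcal C'$ share at most one vertex outside $R\cup U$.

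Choose $\mathcal G\subseteq\mathcal C'$ to maximize $2|\mathcal G|-|X|$, where $X=(\bigcup\mathcal G)\setminus(R\cup U)$. Put $h=|\mathcal G|$. Comparison with the empty family gives $|X|\le2h$. By maximality, any $j$ members of $\mathcal C'\setminus\mathcal G$ together have at least $2j$ vertices outside $R\cup U\cup X$. Hall's theorem now gives disjoint pairs outside $R\cup U\cup X$ that cover all of $\mathcal C'\setminus\mathcal G$.

We claim that $h=o(N)$. Otherwise, pass to a subsequence on which $h=\Omega(m^2)$. Let $d(v)$ be the number of members of $\mathcal G$ that contain $v$. The bound on intersections outside $R\cup U$, and the estimate (7), give respectively
$$\sum_{v\in X}d(v)^2\le(1+o(1))h^2,\qquad\sum_{v\in X\cup U}d(v)^2\le(3+o(1))h^2.$$
Also $|X|/2+|U|\le N$. By (8) and the Cauchy–Schwarz inequality,
$$\Big(\frac78mh\Big)^2\le\Big(\sum_{v\in X\cup U}d(v)\Big)^2\le\Big(\frac{|X|}2+|U|\Big)\Big(2\sum_{v\in X}d(v)^2+\sum_{v\in U}d(v)^2\Big)\le(4+o(1))Nh^2.$$
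The last expression is $(\frac23+o(1))m^2h^2$. Since $\frac{49}{64}>\frac23$, the claim follows.

The members of $\mathcal F$ that are still uncovered thus have total weight $o(1)$. By (8), their intersections with $R$ also have total weight $o(1)$. Lemma 3.1 covers them by disjoint pairs inside $R$. So $\mathcal F$ is sparse, a contradiction. □

## 5 The proof of the lower bound

Let $\mathcal F$ solve the matching problem on $V$. For a set $S$ of at least two vertices, put
$$\omega(S)=\sum_{F\in\mathcal F,\ F\supseteq S}\binom{|F|}2^{-1}.$$
The sum of $\omega(ab)$ over all pairs $ab$ is at most $|\mathcal F|$. The *link* of $ab$ is the family $\{F\setminus\{a,b\}:\{a,b\}\subseteq F\in\mathcal F\}$, and its weight is $\omega(ab)$. The first assertion below is Lemma 4.1 of [3].

**Lemma 5.1** *No link is sparse, and hence $\omega(ab)\ge\frac13$ for every pair $ab$. For distinct vertices $a,b,c$,*
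$$\omega(ab)+\omega(ac)-2\omega(abc)\ge\tfrac13.$$

**Proof:** If a matching $M$ on $V\setminus\{a,b\}$ covered the link of $ab$, then $M$ and $M\cup\{ab\}$ would give the same answers.

Next take the queries that contain $a$ and exactly one of $b,c$, and delete $a,b,c$ from them. The resulting family has weight $\omega(ab)+\omega(ac)-2\omega(abc)$. If a matching $M$ on $V\setminus\{a,b,c\}$ covered it, then $M\cup\{ab\}$ and $M\cup\{ac\}$ would give the same answers. Both inequalities now follow from Lemma 3.1. □

**Proof of Theorem 1.1:** Take $\epsilon$ from Lemma 4.1, and call a pair $ab$ *light* if $\omega(ab)<\frac13+\epsilon$.

The link of a light pair does not contain the empty set, which has weight one. By Lemmas 4.1 and 3.1, it contains either a singleton or two sets of size two. In the latter case these two sets intersect. Indeed, suppose they are disjoint, and call one of them $e$. Passing from the link $\mathcal L$ to $\mathcal L_e$ leaves weight at most $\frac16+2\epsilon<\frac13$, so $\mathcal L$ would be sparse.

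Thus for every light pair $ab$ we can fix a vertex $c$, together with either one query of size three or two queries of size four, all containing $\{a,b,c\}$. Call these queries the *witnesses* of $ab$, and call $ac$ and $bc$ its *donors*. The witnesses contribute exactly $\frac13$ to $\omega(abc)$. By Lemma 5.1,
$$\omega(ac),\ \omega(bc)\ \ge\ 1-\omega(ab)>\tfrac23-\epsilon.\tag{9}$$
In particular, donors are not light.

A pair $xy$ is a donor of at most $6\omega(xy)$ light pairs. To see this, note that each such light pair has the form $xt$ or $yt$, and its witnesses contain $\{x,y,t\}$. For a given $t$ only one of the two forms occurs, because the other pair is then a donor. So a query of size at most four is a witness for at most two of these light pairs. The witnesses of each light pair contribute $\frac13$ to $\omega(xy)$, and the bound follows.

Now let each light pair receive an amount $\tau$ from each of its two donors. A light pair ends with at least $\frac13+2\tau$, and a donor $xy$ keeps at least $(1-6\tau)\omega(xy)$. The other pairs are unaffected. Take $\tau=\epsilon/2$. Since $(1-3\epsilon)(\frac23-\epsilon)\ge\frac13+\epsilon$, every pair ends with at least $\frac13+\epsilon$. This proves the first bound.

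If all queries have size at most four, then every $\omega(ab)$ is a multiple of $\frac16$. Light pairs therefore have $\omega=\frac13$, all other pairs have $\omega\ge\frac12$, and donors have $\omega\ge\frac23$ by (9). With $\tau=\frac1{18}$, every pair ends with at least $\frac49$. □

## 6 An upper bound below one half

Let $\Delta$ be a triangulated disc. The *cone* over $\Delta$ is the graph obtained by joining a new vertex $z$ to every vertex of $\Delta$. We use the queries $T\cup\{z\}$, where $T$ runs over the triangles of $\Delta$.

If $\Delta$ has $\ell$ triangles, Euler's formula shows that the cone has $2\ell+1$ edges besides the boundary edges of $\Delta$. We will find a disc for which these $\ell$ queries determine all $2\ell+1$ edges, once the status of the boundary edges is known. The cost of testing the boundary can then be shared among many copies.

A *zigzag* is a sequence of vertices $x_0,x_1,\ldots$ in which every three consecutive vertices form a triangle and $x_{i+3}\ne x_i$. A zigzag extends uniquely across its last edge unless that edge is on the boundary, and likewise across its first edge. Call $\Delta$ *good* if:

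1. no zigzag repeats a vertex;
2. every interior vertex lies in at least five triangles, and every boundary vertex lies in at least seven;
3. no two adjacent vertices both lie in exactly five triangles.

By condition 1, every zigzag in a good disc extends to a path whose first and last edges are on the boundary.

**Lemma 6.1** *Let $\Delta$ be good, and let $M_1,M_2$ be matchings in its cone. If they agree on the boundary edges of $\Delta$ and give the same answers to all queries $T\cup\{z\}$, then $M_1=M_2$.*

**Proof:** Let $D$ be the set of edges of $\Delta$ that belong to exactly one of the two matchings. It contains no boundary edge. Call a triangle *clear* if none of its vertices is matched to $z$ in either matching. A clear triangle that contains an edge of $D$ contains a second edge of $D$, from the other matching. This has the following consequence.

$(*)$ *If $x_0,x_1,x_2,x_3$ is a zigzag, $x_0x_1,x_1x_2\in D$, and $x_1x_2x_3$ is clear, then $x_2x_3\in D$.*

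Indeed, the second edge belongs to the same matching as $x_0x_1$, so it is not $x_1x_3$.

**Case 1:** *The matchings agree on the edges at $z$.* Suppose that $D\ne\emptyset$. Take a longest zigzag $x_1,\ldots,x_r$ with all edges $x_ix_{i+1}$ in $D$, allowing a single edge when $r=2$. It extends to a zigzag $x_0,\ldots,x_{r+1}$. By maximality and $(*)$, neither $x_0x_1x_2$ nor $x_{r-1}x_rx_{r+1}$ is clear. So $z$ has a partner. This partner meets no edge of $D$, so it must equal both $x_0$ and $x_{r+1}$. This contradicts condition 1.

**Case 2:** *The matchings differ at $z$, say $zu\in M_1\setminus M_2$.* Let $v$ be the partner of $z$ in $M_2$, if there is one. Every triangle that contains $u$ but not $v$ must contain an edge of $M_2$. These triangles form *runs* of consecutive triangles around $u$.

The edge of $M_2$ at $u$, if there is one, lies in at most two of these triangles, and they are consecutive. In each of the others, the edge opposite to $u$ belongs to $M_2$. This cannot happen for two consecutive triangles.

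By condition 2, it follows that $v$ exists and is adjacent to $u$ in $\Delta$. It also follows that:

- every run has length at most four, and at most one run is longer than one;
- in a run of length four, both end triangles have their opposite edges in $M_2$;
- in a run of length three, at least one end triangle does.

If $u$ is interior, there is a single run, of length three or four. If $u$ is on the boundary, at least five triangles lie in at most two runs. The lengths must then be four and one, and the triangle in the short run has its opposite edge in $M_2$. In either case $uv$ lies in two triangles.

For each of these two triangles $uvx$, say that $u$ *claims* $x$ if the other triangle $uxp$ on the edge $ux$ has $xp\in M_2$. We have shown that $u$ claims both choices of $x$, unless $u$ lies in exactly five triangles, in which case it claims at least one. The same holds for $v$, with $M_1$ in place of $M_2$. By condition 3, some $x$ is claimed by both. So there are triangles $uxp$ and $vxq$, different from $uvx$, with $xp\in M_2$ and $xq\in M_1$.

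We have $p\ne q$, since otherwise $x$ would lie in only three triangles. Thus $xp\in D$, and the zigzag $v,u,x,p$ continues to a further vertex $p'$. By condition 1 it never returns to $u$ or $v$, so $xpp'$ and all later triangles on it are clear.

The triangle $xpp'$ therefore contains an edge of $M_1\setminus M_2$. If this edge were $xp'$, then $p'=q$, and $x$ would lie in only four triangles. Hence $pp'\in D$. By $(*)$, all later edges of the zigzag belong to $D$. The last of them is a boundary edge, a contradiction. □

**Lemma 6.2** *There is a good disc with $1104$ triangles and $16$ boundary edges, in which no other edge joins two boundary vertices.*

**Proof:** Take four cycles $(a_i),(b_i),(c_i),(d_i)$ of lengths $16,80,112,144$, with indices modulo the lengths. For two consecutive cycles $(x_j)$ and $(y_i)$ in this list, let $q\in\{5,\frac75,\frac97\}$ be the ratio of their lengths, and put $t(j)=\lfloor qj\rfloor$. Fill the region between them with the triangles
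$$x_jy_iy_{i+1}\quad\big(t(j)\le i<t(j+1)\big)\qquad\text{and}\qquad x_{j-1}x_jy_{t(j)}.$$
The result is an annulus $H$ with $544$ triangles. It has a rotation $\rho$ of order $16$ that adds $1,5,7,9$ to the indices of $a,b,c,d$, respectively.

Let $H'$ be a second copy of $H$, with primed vertices. Glue it to $H$ by setting $d'_i=d_{23-i}$. Add a vertex $o$ and the $16$ triangles $oa'_ia'_{i+1}$. This gives a disc $\Delta$ with $1104$ triangles, whose boundary is the chordless cycle $(a_i)$. The rotation $\rho$ extends to $\Delta$, acting on $H'$ as $\rho^{-1}$.

Each $a_i$ lies in seven triangles, each $a'_i$ in nine, and $o$ in sixteen. The vertices in exactly five triangles are

- $b_i$ and $b'_i$ with $i\equiv1,3\pmod5$, and
- $d_i$ with $i\equiv1,4,6,8\pmod9$.

All remaining vertices lie in six triangles. Conditions 2 and 3 follow.

To check condition 1 we list all maximal zigzags. The following are zigzags in $H$:
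$$\begin{aligned}
P_*&:\ a_0\,a_1\,b_5\,b_6\,c_8\,c_9\,d_{11}\,d_{12}\\
P_0&:\ d_0\,d_1\,c_0\,c_1\,b_0\,b_1\,a_0\,b_2\,b_3\,c_4\,c_5\,d_6\,d_7\\
P_1&:\ d_1\,d_2\,c_1\,c_2\,b_1\,b_2\,a_0\,b_3\,b_4\,c_5\,c_6\,d_7\,d_8\\
P_2&:\ d_2\,d_3\,c_2\,c_3\,b_2\,c_4\,b_3\,c_5\,b_4\,c_6\,c_7\,d_9\,d_{10}\\
P_3&:\ d_3\,d_4\,c_3\,d_5\,c_4\,d_6\,c_5\,d_7\,c_6\,d_8\,d_9\\
P_4&:\ d_4\,d_5\,c_3\,c_4\,b_2\,b_3\,a_0\,b_4\,b_5\,c_7\,c_8\,d_{10}\,d_{11}\\
P_5&:\ d_5\,d_6\,c_4\,c_5\,b_3\,b_4\,a_0\,b_5\,a_1\,b_6\,b_7\,c_9\,c_{10}\,d_{12}\,d_{13}\\
P_6&:\ d_6\,d_7\,c_5\,c_6\,b_4\,c_7\,b_5\,c_8\,b_6\,c_9\,b_7\,c_{10}\,c_{11}\,d_{14}\,d_{15}\\
P_7&:\ d_7\,d_8\,c_6\,d_9\,c_7\,d_{10}\,c_8\,d_{11}\,c_9\,d_{12}\,c_{10}\,d_{13}\,d_{14}\\
P_8&:\ d_8\,d_9\,c_6\,c_7\,b_4\,b_5\,a_0\,a_1.
\end{aligned}$$
Together they contain $102$ triples of consecutive vertices. Define $P_{i+9}=\rho(P_i)$, and let $\overline P$ denote the copy of $P$ in $H'$, traversed backwards. Starting from the boundary edge $a_0a_1$, we obtain the zigzag
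$$\begin{aligned}Z:\quad&P_*,\ \overline P_*,\ o,\ \overline P_{134},\ P_{32},\ \overline P_{121},\ P_{45},\ \overline P_{109},\ P_{57},\ \overline P_{96},\ P_{70},\\&\overline P_{83},\ P_{83},\ \overline P_{70},\ P_{96},\ \overline P_{57},\ P_{109},\ \overline P_{45},\ P_{121},\ \overline P_{32},\ P_{134}.\end{aligned}$$
Consecutive pieces overlap in an edge of the cycle $(d_i)$, except at the passage $a'_1,a'_0,o,a'_{15},a'_{14}$. The overlaps can be read from the last column of the table below, using $d'_i=d_{167-i}$. The table gives the least and greatest index used by each piece on each cycle.

| piece | $a$ | $b$ | $c$ | $d$ |
|---|---|---|---|---|
| $P_*$ | 0–1 | 5–6 | 8–9 | 11–12 |
| $P_{32}=\rho^3P_5$ | 3–4 | 18–22 | 25–31 | 32–40 |
| $P_{45}=\rho^5P_0$ | 5 | 25–28 | 35–40 | 45–52 |
| $P_{57}=\rho^6P_3$ | | | 45–48 | 57–63 |
| $P_{70}=\rho^7P_7$ | | | 55–59 | 70–77 |
| $P_{83}=\rho^9P_2$ | | 47–49 | 65–70 | 83–91 |
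| $P_{96}=\rho^{10}P_6$ | | 54–57 | 75–81 | 96–105 |
| $P_{109}=\rho^{12}P_1$ | 12 | 61–64 | 85–90 | 109–116 |
| $P_{121}=\rho^{13}P_4$ | 13 | 67–70 | 94–99 | 121–128 |
| $P_{134}=\rho^{14}P_8$ | 14–15 | 74–75 | 104–105 | 134–135 |

These ten paths are pairwise disjoint, and $Z$ uses each of them once in $H$ and once in $H'$. Along $Z$, the indices on the common cycle $(d_i)$ increase from $11$ to $135$. So $Z$ repeats no vertex. It ends with the boundary edge $a_{14}a_{15}$, and it contains $2\cdot102+3=207$ triples of consecutive vertices.

A *corner* is a triangle with one distinguished vertex. Taking that vertex as the middle one of a triple, each corner determines a unique maximal zigzag, up to reversal. The $16$ rotations of $Z$ are distinct even up to reversal, since each traverses both of its boundary edges in the direction of increasing index. They therefore use $16\cdot207=3\cdot1104$ different corners, which is all of them. Every zigzag is thus part of a rotation of $Z$ or of its reverse, and condition 1 holds. □

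To pass to the complete graph we use the following result, as in [3].

**Theorem 6.3 (Wilson [11])** *Let $G$ be a graph with at least one edge. Suppose that $n$ is sufficiently large, that $|E(G)|$ divides $\binom n2$, and that the greatest common divisor of the degrees of $G$ divides $n-1$. Then $K_n$ decomposes into edge-disjoint copies of $G$.*

**Proof of Theorem 1.2:** The disc in Lemma 6.2 has $561$ vertices and $1664$ edges. Its cone therefore has $2209$ edges besides the $16$ boundary edges.

Fix $L$, and form $G_L$ from $L$ copies of the cone that share the boundary cycle and are otherwise disjoint. This graph has $2209L+16$ edges. Query the $16$ boundary edges individually, and ask the $1104$ queries of Lemma 6.1 in each copy. By that lemma, these $1104L+16$ queries determine every matching in $G_L$. Each of them is a clique of $G_L$ with at most four vertices.

Given a large $n$, choose $n'\ge n$ with $n'\equiv1\pmod{2|E(G_L)|}$ and $n'=n+O_L(1)$. By Theorem 6.3, $K_{n'}$ decomposes into copies of $G_L$. Ask the above queries in every copy. Since the queries are cliques, their answers depend only on the matching edges in that copy, and they determine those edges. Deleting $n'-n$ vertices from all queries gives a solution on $n$ vertices, of size at most
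$$\frac{1104L+16}{2209L+16}\binom n2+O_L(n).$$
As $L$ is arbitrary, the theorem follows. □

## 7 Open Problems

- Find $c=\lim f(n)/\binom n2$. For queries of size at most four, the corresponding constant lies between $4/9$ and $1104/2209$. Do larger queries help at all?
- Find the infimum of the weights of families that are not sparse and have no member of size less than three. Any explicit lower bound above $1/3$ gives an explicit $\epsilon$ in Theorem 1.1.
- Find the smallest good disc. By the proof of Theorem 1.2, a good disc with $\ell$ triangles and a chordless boundary gives $c\le\ell/(2\ell+1)$.

## References

[1] H. Abasi and N. H. Bshouty, On learning graphs with edge-detecting queries, arXiv:1803.10639.

[2] N. Alon and V. Asodi, Learning a hidden subgraph, *SIAM J. Discrete Math.* 18 (2005), 697–712.

[3] N. Alon, R. Beigel, S. Kasif, S. Rudich and B. Sudakov, Learning a hidden matching, *SIAM J. Comput.* 33 (2004), 487–501. Statement numbers refer to the version of May 8, 2002.

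[4] N. Alon and J. H. Spencer, **The Probabilistic Method**, Second Edition, Wiley, New York, 2000.

[5] D. Angluin and J. Chen, Learning a hidden graph using $O(\log n)$ queries per edge, *J. Comput. Syst. Sci.* 74 (2008), 546–556.

[6] R. Beigel, N. Alon, M. S. Apaydin, L. Fortnow and S. Kasif, An optimal procedure for gap closing in whole genome shotgun sequencing, Proc. RECOMB 2001, 22–30.

[7] M. Deza and M. Dutour, Zigzag structures of simple two-faced polyhedra, *Combin. Probab. Comput.* 14 (2005), 31–57.

[8] V. Grebinski and G. Kucherov, Reconstructing a Hamiltonian cycle by querying the graph: application to DNA physical mapping, *Discrete Applied Math.* 88 (1998), 147–165.

[9] A. W. Hales and R. I. Jewett, Regularity and positional games, *Trans. Amer. Math. Soc.* 106 (1963), 222–229.

[10] N. S. Mande, S. Sanyal and V. Zamaraev, Complexity of learning matchings and half graphs via edge queries, arXiv:2507.03151.

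[11] R. M. Wilson, Decomposition of complete graphs into subgraphs isomorphic to a given graph, *Congressus Numerantium* XV (1975), 647–659.
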